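# GEOMETRIC CONVERGENCE OF A FINITE-ENVELOPE METHOD WITHOUT POSITIVE DEFINITENESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar's convergence theorem for finite-envelope methods in extended linear-quadratic programming requires both quadratic terms to be positive definite. A method is developed here whose duality gap converges geometrically for arbitrary positive semidefinite terms, provided the monitoring functions are finite. If $k$ is the total nullity of the two terms and $\gamma$ measures the coupling between their nonsingular parts, a gap of $\varepsilon$ is reached after $O((1+k+\gamma)\log(C/\varepsilon))$ partial optimizations of the unmodified Lagrangian, where $C$ is an explicit scale factor. The order $1+k+\gamma$ is optimal among deterministic methods that access the constraint sets only through such optimizations. The method requires these optimizations at possibly infeasible points, knowledge of the null spaces, of $\gamma$ and of a radius bound, and exact solutions of convex subproblems whose size is bounded in terms of $k$ and the iteration count. The absolute constant in the estimate is large.

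**Keywords.** Extended linear-quadratic programming, finite-envelope methods, semidefinite quadratic terms, inscribed ellipsoids, oracle complexity.

## 1. INTRODUCTION

Large models in optimal control and stochastic programming often have a linear-quadratic Lagrangian that is easy to optimize in either argument when the other is fixed. Finite-envelope methods, introduced by Rockafellar [1] following work with Wets [2], combine such partial optimizations with low-dimensional subproblems. When the matrices $P$ and $Q$ of the two quadratic terms are positive definite, [1, Theorem 5.3] states that each iteration multiplies the duality gap by at most $1-1/[4(1+\gamma^2)]$, where $\gamma$ is a normalized coupling constant.

This fully quadratic case is now well understood. Related methods were analyzed by Zhu and Rockafellar [3]. The algorithm of Chambolle and Pock [4] needs only $O((1+\gamma)\log(1/\varepsilon))$ iterations, and that order is optimal [5].

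A single variable with a purely linear cost or penalty takes a model outside this case. The remedy in [1] and [6] is an outer loop of proximal iterations. Linear convergence is known for such schemes and for splitting methods [7], [8], but the ratios depend on error-bound constants of the problem.

Cutting planes avoid those constants at a cost that grows with the dimension in which they operate [9], [10]. It is therefore natural to confine them to $k$ troublesome variables and treat the others by an accelerated inner method, as in [11]. The two costs then multiply. The closest work to ours is that of Fomin and Gasnikov [12]. For a $k$-dimensional concave block coupled to a smooth, strongly convex block with condition number $\kappa$ (the counterpart of $1+\gamma^2$), they lower the count from $O(k\sqrt\kappa\log^2(1/\varepsilon))$ to $O((k+\sqrt{k\kappa})\log(1/\varepsilon))$, apart from initialization. They note that the known lower bounds give only $k+\sqrt\kappa$.

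Our goal is to remove positive definiteness from the theorem of [1] at a purely additive cost. Under the assumptions in §3, Theorem 5.3 gives a global geometric rate with ratio $1-c/(1+k+\gamma)$, where $c>0$ is absolute and $k$ is the total nullity of $P$ and $Q$. Both matrices may be singular, and the constraints may tie their null directions to all the other variables. Solutions need not be unique or nondegenerate. Theorem 6.1 shows that the order is optimal for deterministic methods based on partial optimizations. The extreme cases $k=0$ and $P=Q=0$ recover known orders, and the new content lies between them. The model in [12] has different oracles and permits nonbilinear coupling, so the question left open there is not settled in its full generality.

Several ingredients are borrowed. We use the inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [13], with a relative-entropy objective like that in [14]. Evaluation points are formed as in Nesterov's accelerated schemes [15], and quadratic minorants are averaged as in [16]. The division into cycles comes from level methods [17]. A choice between cutting and moving a lower model, and a comparison of volumes across cycles, also appear in [12].

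Two further points produce the additive bound. A small skew-symmetric game selects a point at which one evaluation always makes a fixed amount of progress. The resulting cuts vary so slowly outside a subspace of dimension at most $2k$ that the remaining dimensions cost only a fraction of this progress.

The result concerns complexity. No claim is made about practical speed.

## 2. THE PROBLEM IN SKEW-SYMMETRIC FORM

Let $U\subset\mathbb R^n$ and $V\subset\mathbb R^m$ be nonempty convex polyhedra, let $P$ and $Q$ be symmetric and positive semidefinite, and let

$$L(u,v)=p\cdot u+\tfrac12u\cdot Pu+q\cdot v-\tfrac12v\cdot Qv-v\cdot Ru .$$

The primal problem minimizes $f(u)=\sup_{v\in V}L(u,v)$ over $U$, and the dual maximizes $g(v)=\inf_{u\in U}L(u,v)$ over $V$. The sets where the supremum and infimum are attained are $F(u)$ and $G(v)$. Writing "nl" for a null space and $+$ for a pseudoinverse, put

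$$k=\dim\operatorname{nl}P+\dim\operatorname{nl}Q,\qquad \gamma=\|(Q^+)^{1/2}R(P^+)^{1/2}\|. \tag{2.1}$$

For $k=0$, $\gamma$ is the constant $\gamma_{PQR}$ of [1].

Let $P_0$ and $Q_0$ be the orthogonal projections onto the two null spaces. Passing to the variables $(P+P_0)^{1/2}u$ and $(Q+Q_0)^{1/2}v$ preserves $k$ and $\gamma$ and turns $P$ and $Q$ into orthogonal projections. We use these variables throughout, with Euclidean norm $|\cdot|$ and closed unit ball $\mathbb B$. For $z=(u,v)$ set

$$Z=U\times V,\qquad Hz=(Pu,Qv),\qquad Kz=(R^Tv,-Ru).$$

Then $K^T=-K$ and $\|HKH\|=\gamma$. Let $\varphi(z)=p\cdot u-q\cdot v+\frac12|Hz|^2$ on $Z$, and $\varphi=\infty$ elsewhere. For $z,z'\in Z$,

$$\pi(z,z'):=L(u,v')-L(u',v)=\varphi(z)-\varphi(z')+z'\cdot Kz=-\pi(z',z).$$

The duality gap and the partial optimizers become

$$E(z):=f(u)-g(v)=\sup_{z'\in Z}\pi(z,z'),\qquad B(z):=G(v)\times F(u)=\partial\varphi^*(Kz).$$

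The formula for $B$ holds for every $z$, feasible or not.

Define $S=\operatorname{nl}H+K(\operatorname{nl}H)$ and $d=\dim S\le2k$. Let $\Pi$ be the orthogonal projection onto $S^\perp$, and write $a_S=a-\Pi a$.

**Proposition 2.1.** *One has $\Pi=\Pi H$, $\Pi K=\Pi KH$ and $\|\Pi K\|\le\gamma$.*

**Proof.** The ranges of $I-H$ and $K(I-H)$ lie in $S$. This gives the two identities, and hence $\Pi K=\Pi HKH$. □

**Remark.** Definiteness cannot simply be deleted from [1, Theorem 5.3]. Let $U=V$ be the simplex with vertices $e_0,\dots,e_4$, and let $L(u,v)=u\cdot Av$, where $A$ is skew-symmetric with

$$A_{0j}=1\ (j\ge1),\qquad A_{12}=A_{23}=A_{31}=3,\qquad A_{14}=A_{24}=A_{34}=2.$$

Starting from $(e_0,e_0)$, the basic algorithm of [1] may generate $e_1,e_2,e_3,e_1,\dots$ on both sides. On the smallest permitted polytopes, every saddle point $(\bar u,\bar v)$ has both components in $\operatorname{co}\{e_1,e_2,e_3\}$. The last column of $A$ gives $f((1-\mu)e_0+\mu\bar u)\ge1+\mu$, and the dual is symmetric. Neither line search moves, and the gap stays at 2.

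## 3. ASSUMPTIONS UNDERLYING THE COMPUTATIONS

Three assumptions are in force from now on. The first is the same as in [1].

**Finite Monitoring Assumption.** *The conjugate $\varphi^*$ is finite everywhere.*

This holds, for instance, if $Z$ is bounded or if $k=0$. By [1, §3], it implies that $B$ has nonempty values and that there is an optimal pair $\bar z=(\bar u,\bar v)$, with $E(\bar z)=0$. The proof of [1, Proposition 3.3] gives

$$\tfrac12|H(z-\bar z)|^2\le E(z)\quad\text{for } z\in Z. \tag{3.1}$$

**Evaluation Assumption.** *For every $w\in\mathbb R^{n+m}$, some element of $B(w)$ can be calculated.*

Such a calculation is called an *evaluation*, and the element returned may be arbitrary. In [1] it is required only for $w\in Z$. Since $w$ affects only the linear terms of the partial optimizations, their decomposition into small blocks is equally available outside $Z$.

**Data Assumption.** *The null spaces of $P$ and $Q$, the change of variables in §2, and $\gamma$ are available. A pair $z^0\in Z$ is given with $\varepsilon^0=E(z^0)>0$. A number $D$ is known such that the ball $\mathcal D=z^0+D\mathbb B$ contains $x$ and $B(x)$ whenever $x\in Z$ and $E(x)\le\varepsilon^0$.*

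For the analysis only, let $\Lambda$ bound $|K(w-b)|$ over $w\in\mathcal D$ and $b\in B(w)$, and put

$$C=\max\{2\varepsilon^0,\,16\Lambda D\}. \tag{3.2}$$

**Proposition 3.1.** *Finite values of $D$ and $\Lambda$ exist. If $Z$ is bounded, one can take $D=\operatorname{diam}Z$ and $\Lambda=2\|K\|D$. If $k=0$, one can take $D=(2+\gamma)\sqrt{2\varepsilon^0}$ and $\Lambda=2\gamma(1+\gamma)D$.*

**Proof.** The function $E$ majorizes $\pi(\cdot,z^0)$, an affine perturbation of $\varphi$. Its level sets are therefore bounded, since $\varphi^*$ is finite [18, Corollary 14.2.2]. Also $\partial\varphi^*$ is bounded on bounded sets [18, Theorem 24.7]. The values for bounded $Z$ are immediate. If $k=0$, then $B$ is single-valued and $\gamma$-Lipschitz [1, (5.19)–(5.20)] with $B(\bar z)=\bar z$, and the values follow from (3.1). □

## 4. ENVELOPE AND CENTERING SUBPROBLEMS

Suppose evaluations have produced points $b_i\in B(w_i)$. For these, and for $y\in Z$, define the affine functions

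$$\ell_i(z)=\varphi(b_i)+Kw_i\cdot(z-b_i),\qquad \lambda_y(z)=y\cdot Kz-\varphi(y),$$

$$\chi_i(z)=\ell_i(z)+\lambda_{b_i}(z)=a_i\cdot(z-b_i),\quad\text{where } a_i=K(w_i-b_i).$$

Because $Kw_i\in\partial\varphi(b_i)$ and $\varphi-\frac12|H\cdot|^2$ is convex,

$$\hat\varphi(z):=\max_i\{\ell_i(z)+\tfrac12|H(z-b_i)|^2\}\le\varphi(z). \tag{4.1}$$

Let $\hat U$ and $\hat V$ be the convex hulls of the primal and dual components of $z^0$ and the $b_i$, and put $\hat Z=\hat U\times\hat V$. The convex function

$$\hat E(z)=\hat\varphi(z)+\max_{y\in\hat Z}\lambda_y(z)$$

is a finite envelope for the gap. It satisfies $\chi_i\le\hat E$ everywhere and $\hat E\le E$ on $Z$, and further evaluations can only increase it.

The *envelope subproblem* is to find a saddle point $(\hat z,\hat x)$ of $\hat\varphi(z)+\lambda_y(z)$, minimizing over $z\in\mathcal D$ and maximizing over $y\in\hat Z$. We denote its value $\hat E(\hat z)$ by $-\delta$. Here and below we use the minimax theorem [19]: for a continuous convex-concave function on two convex sets, one of them compact, infimum and supremum can be interchanged.

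**Proposition 4.1.** *If $\delta\le\varepsilon^0$, then $E(\hat x)\le\delta$.*

**Proof.** Let $E_D(x)=\max\{\pi(x,z)\mid z\in Z\cap\mathcal D\}$. This function is convex and agrees with $E$ wherever $E\le\varepsilon^0$. For $z\in Z\cap\mathcal D$ we have $\pi(z,\hat x)\ge\hat\varphi(z)+\lambda_{\hat x}(z)\ge-\delta$, so $E_D(\hat x)\le\delta$.

If $E(\hat x)>\varepsilon^0$, some $x=(1-\mu)\bar z+\mu\hat x$ with $0<\mu<1$ has $E(x)=\varepsilon^0$. Then $\varepsilon^0=E_D(x)\le\mu\delta<\varepsilon^0$, which is impossible. Hence $E(\hat x)=E_D(\hat x)\le\delta$. □

A second subproblem decides where to evaluate. It depends on a *state*, which consists of the evaluations made so far and the following data:

(a) A current pair $x\in\hat Z$ with gap $\varepsilon=E(x)\in(0,\varepsilon^0]$, at which an evaluation has produced $b_x$ and $\ell_x$.

(b) Vectors $w,b$ and an affine function $\ell$ with gradient $Kw$, such that

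$$\ell(z)+\tfrac12|H(z-b)|^2\le\hat\varphi(z)\quad\text{for all } z. \tag{4.2}$$

(c) A set $\mathcal I$ of evaluations at points of $\mathcal D$, called *cuts*, with *allowances* $\sigma_i\ge\varepsilon/8$.

Skew-symmetry gives $\ell_x+\lambda_x\equiv-\varepsilon$. Together with (4.1) and $\lambda_x(x)=-\varphi(x)$, this shows that

$$|H(z-b_x)|^2\le2\varepsilon\quad\text{if } z=x \text{ or } \hat E(z)\le0. \tag{4.3}$$

Call the state *open* if $\delta>\varepsilon/2$. Put

$$M=10^5(1+\gamma),\qquad t=1/M,\qquad T=t\varepsilon,$$

$$\mathcal C=\{z\mid |(z-z^0)_S|\le2D,\ \ \chi_i(z)\le\sigma_i-\varepsilon/4\ \text{ for } i\in\mathcal I\}.$$

A pair $(z,X)$, with $X$ symmetric and positive definite, is *admissible* if

$$z\in\mathcal D,\qquad \hat E(z)\le0,\qquad z+X\mathbb B\subset\mathcal C .$$

The *centering subproblem* is to minimize over admissible pairs the function

$$J(z,X)=\frac{\ell(z)+\lambda_x(z)+\frac12|\Pi(z-b_x)|^2}{T}+\Theta(X),$$

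where

$$\Theta(X)=\tfrac12\operatorname{tr}(\Pi X^2/T-\Pi)+\tfrac12(\operatorname{tr}\Pi)\log T-\log\det X .$$

This is a convex problem in $(z,X)$ with compact level sets. In an open state it is feasible, because $\hat z$ is interior to $\mathcal C$. Its minimum is then attained and is denoted by $\Phi$.

The next result adapts the volume estimate behind the method of inscribed ellipsoids [13].

**Proposition 4.2.** *In an open state, let $(z,X)$ and $(z',X')$ be admissible, with $|X^{-1}(z'-z)|\ge1$. Then*

$$J(z,X)+J(z',X')\ge2\Phi+\log(9/8)>2\Phi+1/9.$$

**Proof.** Put $e=(z'-z)/2$ and $Y=(X^{-1}X'^2X^{-1})^{1/2}$, and consider

$$\Sigma_1=\tfrac14X(I+Y)^2X,\qquad \Sigma_2=XYX+ee^T .$$

Take a half-space containing $\mathcal C$, with normal $a$ and slacks $s,s'$ at $z,z'$. Then $|Xa|\le s$, $|YXa|=|X'a|\le s'$ and $a\cdot e=(s-s')/2$. Hence

$$a\cdot\Sigma_1a\le\tfrac14(s+s')^2,\qquad a\cdot\Sigma_2a\le ss'+\tfrac14(s-s')^2=\tfrac14(s+s')^2 .$$

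Both pairs $(z+e,\Sigma_i^{1/2})$ are therefore admissible.

Since $Y\preceq\frac14(I+Y)^2\preceq\frac12(I+Y^2)$, we have $\Sigma_i\preceq\frac12(X^2+X'^2)+ee^T$. The trace term of $J$ thus exceeds its average over the two given pairs by at most $|\Pi e|^2/(2T)$. The quadratic term falls below its average by exactly that amount. Consequently

$$2\Phi\le J(z,X)+J(z',X')-\log\frac{\det\Sigma_i}{\det(XYX)},\qquad i=1,2.$$

For $i=1$ the ratio is $\prod_j(1+y_j)^2/(4y_j)$, where the $y_j$ are the eigenvalues of $Y$. It is at least $9/8$ if some $y_j\ge2$. Otherwise the ratio for $i=2$ is $1+X^{-1}e\cdot Y^{-1}X^{-1}e\ge9/8$. □

To compare different values of $\varepsilon$ we use ellipsoids parallel to $S$. Let $\omega$ be the supremum of $\log\det X_0$ over points $z\in\mathcal D$ and symmetric positive definite operators $X_0$ on $S$ satisfying

$$\hat E(z)\le0,\qquad \|X_0\|\le2D,\qquad \chi_i(z)+|X_0(a_i)_S|\le\sigma_i\ \text{ for } i\in\mathcal I. \tag{4.4}$$

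Empty determinants equal 1. Adding evaluations or cuts cannot increase $\omega$, and changing $x$ or $\ell$ does not affect it.

**Proposition 4.3.** *In every state,*

$$d\log(2D\varepsilon/C)\le\omega\le d\log(2D). \tag{4.5}$$

*In an open state with $\ell=\ell_x$,*

$$\Phi\ge-M-\omega. \tag{4.6}$$

*In every open state,*

$$\Phi\le M-\omega+d\log2+\tfrac12\log\det\Big(I+4T\sum_{i\in\mathcal I}\sigma_i^{-2}\,\Pi a_ia_i^T\Pi\Big). \tag{4.7}$$

**Proof.** The upper bound in (4.5) is clear. For the lower bound take $z=\bar z$ and $X_0=(2D\varepsilon/C)I$. Then $\chi_i(\bar z)\le\hat E(\bar z)\le0$ and $|X_0(a_i)_S|\le\varepsilon/8\le\sigma_i$.

Let $(z,X)$ be admissible. Denote by $X_1^2$ the diagonal block of $X^2$ on $S^\perp$, and by $X_0^2$ its Schur complement, which acts on $S$. Then

$$\Theta(X)=-\log\det X_0+\tfrac12\big[\operatorname{tr}(X_1^2/T-I)-\log\det(X_1^2/T)\big], \tag{4.8}$$

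and the bracket is nonnegative. Since $X^2\succeq X_0^2\oplus0$, the pair $(z,X_0)$ satisfies (4.4). Thus $\Theta(X)\ge-\omega$, and (4.6) follows from $\ell_x+\lambda_x\equiv-\varepsilon$.

Conversely, let $(z,X_0)$ satisfy (4.4). Put $z'=(z+\hat z)/2$ and $X=\frac12X_0\oplus X_1$, where on $S^\perp$

$$X_1^{-2}=T^{-1}I+4\sum_{i\in\mathcal I}\sigma_i^{-2}\,\Pi a_ia_i^T\Pi .$$

Then $|X_1\Pi a_i|\le\sigma_i/2$. As $\chi_i(\hat z)<-\varepsilon/2$, we obtain

$$\chi_i(z')+|Xa_i|\le\tfrac12\sigma_i-\tfrac14\varepsilon+\tfrac12\sigma_i .$$

Also $z'\in\mathcal D$, $\hat E(z')\le0$ and $\|\frac12X_0\|\le D$, so $(z',X)$ is admissible. By (4.2) and (4.3), the first term of $J(z',X)$ is at most $\varepsilon/T=M$. The trace in (4.8) is nonpositive, since $X_1^2\preceq TI$. Taking the supremum over $(z,X_0)$ gives (4.7). □

## 5. THE METHOD AND ITS RATE OF CONVERGENCE

Let $K_0=K-\Pi K\Pi$. This matrix is skew-symmetric, and its range lies in $S+KS$.

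**Centered Finite-Envelope Algorithm.** *Start with $x=z^0$ and $\mathcal I=\emptyset$. All evaluations, cuts and allowances are retained.*

Step 1 (Start of a Cycle). *Evaluate at $x$ and set $\varepsilon=E(x)$. Stop if $\varepsilon=0$. Set $(w,b,\ell)=(x,b_x,\ell_x)$ and solve the envelope subproblem. If $\delta\le\varepsilon/2$, replace $x$ by $\hat x$ and repeat Step 1.*

Step 2 (Centering). *Find a solution $(\bar c,\bar X)$ of the centering subproblem. Let $\Omega$ be the set of centers $z$ of admissible pairs with $J(z,X)\le\Phi+1/18$. Find $c\in\Omega$ such that*

$$(z-c)\cdot[K(\bar c-w)+K_0(c-\bar c)]\ge0\quad\text{for all } z\in\Omega. \tag{5.1}$$

Step 3 (Envelope Generation). *Evaluate at $w'=(w+tc)/(1+t)$, obtaining $b'$, $\ell'$ and $\chi'$. Solve the new envelope subproblem. If $\delta\le\varepsilon/2$, replace $x$ by $\hat x$ and go to Step 1.*

Step 4 (Cut or Shift). *If $\ell'(c)-\ell(c)\le T/8$, add the new evaluation to $\mathcal I$ with allowance*

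$$\sigma=\varepsilon/8+|H(b'-b)|^2/(2t).$$

*Otherwise replace $w$, $b$ and $\ell$ by*

$$(1-\mu)w+\mu w',\qquad(1-\mu)b+\mu b',\qquad(1-\mu)\ell+\mu\ell'+\tfrac12\mu(1-\mu)|H(b'-b)|^2,$$

*where $\mu\in[0,1]$ maximizes the resulting value of $\Phi$. In either case return to Step 2.*

The algorithm is well defined. Steps 2 and 4 are reached only in open states. The set $\Omega$ is compact and convex, and the left side of (5.1) equals

$$(z-c)\cdot K(\bar c-w)+(z-\bar c)\cdot K_0(c-\bar c).$$

This is affine in each of $z,c$ and antisymmetric, so the minimax theorem supplies $c$. A shift replaces the left side of (4.2) by its convex combination with $\ell'+\frac12|H(\cdot-b')|^2$, which preserves (4.2). By Proposition 4.1, each cycle that ends at least halves $\varepsilon$. Hence old allowances remain at least $\varepsilon/8$, and all evaluation points lie in $\mathcal D$.

After $\nu$ evaluations the subproblems reduce to a subspace of dimension $O(k+\nu)$. Let $W$ be spanned by $S$, $KS$, $K\hat Z$, $z^0$ and the vectors $b_i$, $Kw_i$. The envelope and centering subproblems are invariant under reflection of $(z,X)$ in $W$. By convexity we may take $z\in W$ and $X$ block diagonal, the optimal block on $W^\perp$ being $\sqrt T I$. Once $K(\bar c-w)$ is adjoined to $W$, the bracket in (5.1) lies in $W$, and projection onto $W$ maps $\Omega$ into itself. It is then enough to solve (5.1) on $\Omega\cap W$. Forming these data takes $O(k)$ products with $K$ initially and $O(1)$ per evaluation.

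A pass through Steps 2–4 will be called a *complete step*. A superscript $+$ marks values after such a step.

**Proposition 5.1.** *Every complete step satisfies*

$$\Phi^+-\Phi\ge\max\Big\{\frac1{18},\ \frac{|H(b^+-b)|^2}{2T}\Big\}.$$

**Proof.** The set of admissible pairs can only shrink during the step.

Suppose first that a cut is made, so that $b^+=b$. By (4.1) and (4.2), $\ell'(b')-\ell(b')\ge\frac12|H(b'-b)|^2$. Since $w'-w=t(c-w')$,

$$\ell'(c)-\ell(c)\ge\tfrac12|H(b'-b)|^2+tK(c-w')\cdot(c-b').$$

Now $\chi'(c)=K(w'-b')\cdot(c-b')$ and $K(c-b')\cdot(c-b')=0$, so the last term equals $-t\chi'(c)$. The test in Step 4 therefore gives $\chi'(c)\ge\sigma-\varepsilon/4$.

The function $\chi'$ is nonconstant, because $\chi'(\hat z)<-\varepsilon/2$. Thus $c$ is not interior to the ellipsoid of a new optimal pair. Apply Proposition 4.2, in the old state, to that pair and to a pair certifying $c\in\Omega$. It yields $\Phi^++\Phi+1/18\ge2\Phi+1/9$, as required.

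Suppose next that a shift is made. Since $J-|\Pi z|^2/(2T)$ is convex, admissible pairs satisfy $J(z,X)\ge\Phi+|\Pi(z-\bar c)|^2/(2T)$. Hence $|\Pi(z-\bar c)|^2\le T/9$ on $\Omega$. For $z\in\Omega$, (5.1) and Proposition 2.1 give

$$(z-c)\cdot K(c-w)\ge(z-c)\cdot\Pi K\Pi(c-\bar c)=(z-\bar c)\cdot\Pi K\Pi(c-\bar c)\ge-\gamma T/9 .$$

It follows that on $\Omega$

$$\ell'(z)-\ell(z)=\ell'(c)-\ell(c)+\frac t{1+t}(z-c)\cdot K(c-w)\ge\frac T8-\frac{t\gamma T}9\ge\frac T{18}.$$

Let $\Phi(\mu)$ be the value resulting from the choice $\mu$. Drop the nonnegative term containing $\mu(1-\mu)$ and use the minimax theorem. With the infimum over the new admissible pairs,

$$\Phi^+\ge\inf\big[J(z,X)+T^{-1}\max\{0,\ell'(z)-\ell(z)\}\big]\ge\Phi+1/18 .$$

The last inequality holds for $z\in\Omega$ by the preceding estimate, and for other $z$ by the definition of $\Omega$.

Finally, $\Phi(\mu)+\mu^2|H(b'-b)|^2/(2T)$ is an infimum of affine functions of $\mu$, hence concave. At the maximizing $\mu$ this gives

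$$\Phi^+\ge\Phi(0)+\mu^2|H(b'-b)|^2/(2T)\ge\Phi+|H(b^+-b)|^2/(2T).\qquad\square$$

We must now show that the determinant in (4.7) is small compared with this progress.

**Proposition 5.2.** *Consider a cycle, or an initial part of one, with parameters $\varepsilon$ and $T$. Let $\Delta$ be the total increase of $\Phi$ over its complete steps, and let $\mathcal I'$ be the set of cuts made in them. For every integer $h\ge0$,*

$$\log\det\Big(I+2^{-h}\,4T\sum_{i\in\mathcal I'}\sigma_i^{-2}\,\Pi a_ia_i^T\Pi\Big)\le2^{-h/3}\,\frac{\Delta+M}{10}. \tag{5.2}$$

**Proof.** Number the complete steps $i=1,\dots,N$. Proposition 5.1 gives $N\le18\Delta$. Using the values in step $i$ before its update, put

$$y_i=H(w'-b),\qquad e_i=H(b-b'),$$

and let $y_i=0$ for $i\le0$.

By (4.3) and convexity, all the points $w,w',c$ of the cycle satisfy $|H(z-b_x)|^2\le2\varepsilon$. Thus $|y_1|^2\le2\varepsilon$ and $|H(w'-w)|\le t\sqrt{8\varepsilon}$. Since $w^+$ lies between $w$ and $w'$, consecutive values of $Hw'$ differ by at most $2t\sqrt{8\varepsilon}$. The squared increments of $Hb$ sum to at most $2T\Delta$, by Proposition 5.1. Therefore

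$$\mathcal V:=\sum_{i=1}^N|y_i-y_{i-1}|^2\le2\varepsilon+64t^2\varepsilon N+4T\Delta\le5T(\Delta+M). \tag{5.3}$$

We claim that for every $\alpha\ge0$ and every integer $r\ge1$,

$$\log\det\Big(I+\alpha\sum_{i=1}^Ny_iy_i^T\Big)\le N/r+\alpha r^2\mathcal V. \tag{5.4}$$

The determinant is the Gram determinant of the vectors $(\mathbf 1_i,\sqrt\alpha\,y_i)$, where $\mathbf 1_i$ is the $i$th coordinate vector of $\mathbb R^N$. Subtract from each vector the average of its $r$ original predecessors, counting missing ones as zero. This triangular operation preserves the Gram determinant. By the Cauchy–Schwarz inequality, the $i$th new vector has squared length at most

$$1+\frac1r+\alpha r\sum_{j=0}^{r-1}|y_{i-j}-y_{i-j-1}|^2 .$$

Hadamard's inequality and $\log(1+s)\le s$ now give (5.4).

If step $i$ is a cut, Proposition 2.1 gives $\Pi a_i=\Pi K(y_i+e_i)$. Its allowance satisfies $\sigma_i\ge\varepsilon/8$ and $\sigma_i^2\ge\varepsilon|e_i|^2/(4t)$. Hence

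$$\sigma_i^{-2}(y_i+e_i)(y_i+e_i)^T\preceq128\,\varepsilon^{-2}y_iy_i^T+2\sigma_i^{-2}e_ie_i^T,$$

and the last matrix has trace at most $8t/\varepsilon$. For positive semidefinite $A,A'$ we have $\det(I+\Pi KAK^T\Pi)\le\det(I+\gamma^2A)$, as well as

$$\log\det(I+A+A')\le\log\det(I+A)+\log\det(I+A')\le\log\det(I+A)+\operatorname{tr}A'. \tag{5.5}$$

Apply these inequalities, and then (5.3) and (5.4) with $\alpha=2^{-h}\,512(\gamma t)^2/T$. The left side of (5.2) is at most

$$N/r+2^{-h}(\gamma t)^2\big[2560\,r^2(\Delta+M)+32N\big].$$

Choose $r=\lceil400\cdot2^{h/3}\rceil\le401\cdot2^{h/3}$. Since $\gamma t\le10^{-5}$ and $N\le18\Delta$, this is at most $2^{-h/3}(0.045+0.042+10^{-7})(\Delta+M)$. □

**Theorem 5.3.** *Let $P$ and $Q$ be positive semidefinite, let the three assumptions of §3 hold, and let the subproblems be solved exactly. Denote by $(u^\nu,v^\nu)$ the current pair $x$ at the $\nu$th evaluation, and by $\varepsilon^\nu$ its duality gap. Then $\varepsilon^\nu$ is nonincreasing, and for as long as the algorithm runs,*

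$$\varepsilon^\nu\le C\,2^{-\nu/(67k+55M)},\qquad M=10^5(1+\gamma), \tag{5.6}$$

*with $k,\gamma$ as in (2.1) and $C$ as in (3.2). The algorithm stops only at an optimal pair. For every optimal pair $(\bar u,\bar v)$,*

$$(u^\nu-\bar u)\cdot P(u^\nu-\bar u)+(v^\nu-\bar v)\cdot Q(v^\nu-\bar v)\le2\varepsilon^\nu .$$

**Proof.** In view of Proposition 4.1 and (3.1), only (5.6) needs proof, and we may assume $\varepsilon^\nu>0$. Consider the run up to the $\nu$th evaluation. Number its cycles $j=1,\dots,\tau$, the last possibly unfinished. Let cycle $j$ have parameter $T_j$ and $N_j$ complete steps, which increase $\Phi$ by $\Delta_j$ in total. Because gaps are at least halved,

$$T_j\le2^{-(j-j')}T_{j'}\ \text{ for } j'\le j,\qquad \tau\le\log_2(C/\varepsilon^\nu). \tag{5.7}$$

Let $\omega_j$ be the value of $\omega$ after the first evaluation of cycle $j$, and let $\omega_{\tau+1}$ be its final value. If $N_j\ge1$, apply (4.6) before the first complete step of cycle $j$ and (4.7) after the last. Both states are open. Using (5.5), split the determinant in (4.7) according to the cycles in which the cuts were made. Then (5.7), Proposition 5.2 and the monotonicity of $\omega$ give

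$$\Delta_j\le\omega_j-\omega_{j+1}+2M+d\log2+\frac1{20}\sum_{j'\le j}2^{-(j-j')/3}(\Delta_{j'}+M).$$

This also holds if $N_j=0$, since then $\Delta_j=0$.

Sum over $j$, using (4.5) and $\sum_{h\ge0}2^{-h/3}<5$. The result is

$$\tfrac34\sum_j\Delta_j\le d\log(C/\varepsilon^\nu)+\tau\big(\tfrac94M+d\log2\big).$$

Each cycle has at most two evaluations outside its complete steps, and $N_j\le18\Delta_j$. Hence

$$\nu\le2\tau+18\sum_j\Delta_j\le(2+54M+48\,d\log2)\log_2(C/\varepsilon^\nu).$$

Since $d\le2k$, the coefficient is at most $67k+55M$. □

## 6. LOWER BOUNDS AND VARIANTS

Neither $k$ nor $\gamma$ can be removed from (5.6). Consider deterministic methods that are given $p,q,P,Q,R,z^0,D$, learn about $Z$ only through evaluations, and return a feasible pair. The following constructions adapt the classical resisting-oracle arguments of [20] to this setting; compare also [5].

**Theorem 6.1.** *Fix such a method and a number $\nu$ of evaluations.*

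(a) *For each $n\ge1$ there are a problem with $k=2n+1$ and $\gamma=0$, and valid answers to the evaluations, for which the returned gap is at least $16^{-\nu/n}$. The constant $C$ is bounded in terms of $n$ alone.*

(b) *For each $\gamma>0$ there is a problem with this coupling constant and $k=0$ for which the returned gap is at least $(2+\gamma)^{-2}(1+2/\gamma)^{-2\nu-2}$. The constant $C$ depends on $\gamma$ alone.*

**Proof.** In both parts $z^0=0$, and the returned pair is treated as query number $N=\nu+1$.

(a) Take $U=[-4,4]^n$ and $L(u,(y,\eta))=y\cdot u+\eta$, so that points of $V$ are affine functions of $u$. The mapping $G$ does not depend on $V$. We build $V$ as the convex hull of $0$ and one function for each query.

Maintain numbers $c_j$ and $r_j$, initially $0$ and $1$, and put $\psi_j(u)=r_j(|u_j-c_j|+r_j)$. Given a query $u$, choose $j$ maximizing $\psi_j(u)$ and a sign $s$ with $s(u_j-c_j)\ge0$. Add the function

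$$u'\mapsto r_j\big(s(u'_j-c_j)+r_j\big),$$

and replace $(c_j,r_j)$ by $(c_j-3sr_j,\ r_j/4)$. Answer with a function that is largest at $u$ among those added so far.

An update decreases $\psi_j$ pointwise, and each added function is majorized by the $\psi_j$ from which it came. No later function therefore exceeds the answer at $u$, and all answers remain valid.

Before the last query some $r_j$ is at least $4^{-\nu/n}$, so the returned $u$ has $f(u)\ge16^{-\nu/n}$. After an update from radius $r_j$, later changes in $c_j$ total at most $r_j$. Thus every added function is negative at the final vector $c$, which lies in $U$, and the optimal value is at most 0. Finally $V\subset6\mathbb B$, so $D=4\sqrt n+6$ is valid and $C$ is bounded as stated.

(b) Take $n=m=3N+2$, $P=Q=I$, $R=\gamma I$, $p=0$, and let $q=e_0$ be a unit vector. After query $i$, choose a unit vector $e_i$ orthogonal to $e_0,\dots,e_{i-1}$ and to both components of all queries so far. Choose $e_{N+1}$ in the same way at the end. Put $y_j=(e_j+e_{j+1})/\sqrt2$ for $0\le j\le N$. Let $V$ be spanned by the $y_j$ with $j$ even, and $U$ by those with $j$ odd.

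Then $F(u)$ is the projection of $e_0-\gamma u$ onto $V$, and $G(v)$ is the projection of $\gamma v$ onto $U$. The answer to query $i$ involves only $y_0,\dots,y_{i-1}$, so the construction is consistent. Also $\varepsilon^0=1/4$, and Proposition 3.1 gives $D$ and $C$.

Let $\xi_j$ be the coefficient of $y_j$ in the optimal pair, and put $\xi_{N+1}=0$. Optimality gives

$$\xi_0=1/\sqrt2-\tfrac\gamma2\xi_1,\qquad \xi_j=\pm\tfrac\gamma2(\xi_{j-1}+\xi_{j+1})\quad\text{for } 1\le j\le N.$$

Backward induction yields $|\xi_j|\le(1+2/\gamma)^{N-j}|\xi_N|$, whence

$$1/\sqrt2\le(1+\gamma/2)(1+2/\gamma)^N|\xi_N| .$$

Both components of the returned pair are orthogonal to $y_N$. By (3.1) its gap is at least $\xi_N^2/2$, which gives the assertion. □

Suppose, then, that such a method guarantees $\varepsilon^\nu\le C'\theta^\nu$ on all problems with nullity at most $k$ and coupling at most $\gamma$, where $C'$ depends only on $k$, $\gamma$ and a bound for $C$. Theorem 6.1 forces $1-\theta=O(1/(1+k+\gamma))$. Theorem 5.3 attains this order.

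Any known upper bound for $\gamma$ can be used in the algorithm, and it then replaces $\gamma$ in (5.6). One can also run the basic algorithm of [1] alongside and keep the pair with the smaller gap. In the fully quadratic case this retains the original estimate, which is numerically better than (5.6) for moderate $\gamma$.

**Concluding remark.** The method keeps all its cuts, and it evaluates outside $U\times V$. We have not determined whether the same rate is attainable with a number of stored points bounded in terms of $k$, or with low-dimensional subproblems and only feasible evaluations.
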